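# Convergence of the averaged Hausdorff archiver: a dichotomy for piecewise smooth bi-objective fronts and traps for more objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** Archivers based on the averaged Hausdorff indicator $\Delta_p$ add one candidate at a time and discard the point whose loss does the least harm. We ask whether they reach an optimal archive. We take $p\ge1$, assume that the candidates are Pareto optimal, and measure $\Delta_p$ against the exact front. For piecewise $C^2$ bi-objective fronts the answer is a dichotomy. If the front is one arc without corners and the archive size $m$ is large, the best archive on the front is the only one that no exchange improves. With independent candidates whose density is bounded above and away from zero, the archiver converges to it almost surely, and its worst-case expected relative error after $t\ge m^{9/2}$ candidates is $\Theta(m^8/t^2)$. If the front has a gap or a corner, then for every fixed $s$ there are arbitrarily large archives that are unevenly spread, miss the optimum by a constant factor, and cannot be improved by exchanging $s$ points at a time. The same holds on every disconnected front that is a compact $C^3$ manifold with corners, for any number of objectives. Two examples show that the positive result also fails on connected smooth fronts of dimension two.

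**Keywords** Evolutionary multiobjective optimization · $\Delta_p$ indicator · Archiving · Local search · Runtime analysis

## 1 Introduction

The Pareto front of a continuous multiobjective problem usually has infinitely many points, whereas an algorithm can return only a bounded archive. One would like this archive to lie on the front and to cover it evenly. The averaged Hausdorff distance $\Delta_p$ [14] expresses both wishes by one number.

Rudolph, Schütze, Grimme, Domínguez-Medina and Trautmann [13] computed the optimal $\Delta_p$ archives for linear and concave circular fronts and found them evenly spaced. To approximate optimal archives on other fronts they use the $\Delta_p$-update, which inserts a candidate and then deletes the least useful point. They point out that this is a kind of cyclic search with no guarantee of convergence to the optimum, and they leave stronger selection rules to future work [13, Sect. 4.2]. Three questions arise. On which fronts does the update find the optimum? How long does it take? Does it help to exchange several points at once?

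We study these questions with Pareto optimal candidates and with the exact front as the reference set. The implementation in [13] uses an estimated finite reference set instead, and our theorems do not cover that variant. In our setting, every failure is due to the selection rule itself.

Our first aim is to settle the bi-objective case for piecewise $C^2$ fronts and large archive size $m$. On a single arc without corners, the update has no fixed point other than the best archive on the front (Theorem 1). No convexity of the front and no smallness of its curvature are needed. With independent candidates of density bounded above and away from zero, $O(m^4\varepsilon^{-1/2})$ candidates suffice for expected relative error $\varepsilon\le1$. This order is necessary in the worst case when $\varepsilon$ is below a small multiple of $1/m$ (Theorem 2). A single gap or corner changes the picture. No fixed number of simultaneously exchanged points then guarantees even asymptotic optimality, or an asymptotically even spread (Theorem 3).

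Our second aim is to treat more objectives. We prove the same negative result for all disconnected fronts that are compact $C^3$ manifolds with corners (Theorem 4). Optimal archives are not known in high dimensions, so the proof cannot describe the bad archives. It uses a dilation identity instead. For connected smooth fronts of dimension two we give two counterexamples. One is a linear three-objective front, for $p=2$ and single exchanges (Theorem 5). The other is a five-objective front, for every $p\ge1$ and every fixed exchange size (Theorem 6).

The closest earlier work concerns the hypervolume. Zitzler et al. [16] showed that single exchanges can fail on a discrete front, and Bringmann and Friedrich [3] studied the worst-case quality of hypervolume archivers. Beume et al. [2] proved that single exchanges suffice on linear fronts, and examined curved fronts experimentally. Li et al. [12] survey the limit properties of archivers on finite objective spaces. Single exchanges have also been used to approximate IGD-optimal distributions; see the discussion in [15].

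In clustering, exchange-stable solutions of finite $k$-median and $k$-means instances are constant-factor approximations [1, 9]. In fixed dimension the factor tends to one as the exchange size grows [4, 6]. Our negative results concern the uniform measure on one fixed front as $m\to\infty$. For straight fronts, the uniqueness in Theorem 1 is classical [10], and Lloyd's method is analysed in [5]. Two of our tools come from elsewhere: the dilation argument is modelled on Derrick's scaling argument [17], and our runtime lower bound compares distance travelled with dissipated energy, in the spirit of Kohn and Otto [11].

Section 2 fixes the setting. Smooth bi-objective fronts are treated in Sect. 3, gaps and corners in Sect. 4, and connected surfaces in Sect. 5. We conclude in Sect. 6.

## 2 Background

Let $F\subset\mathbb R^k$ be a compact Pareto front of dimension $d$, with $d$-dimensional measure $\sigma$ and $|F|=\sigma(F)$. Archives are identified with their images in objective space. Distances are Euclidean, and $p\ge1$ is fixed.

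**Definition 1** For a finite set $A$, let $\Delta_p(A)=\max(\mathsf{GD}_p(A),\mathsf{IGD}_p(A))$, where

$$\mathsf{GD}_p(A)^p=\frac1{|A|}\sum_{a\in A}\operatorname{dist}(a,F)^p,\qquad \mathsf{IGD}_p(A)^p=\frac{E(A)}{|F|},\qquad E(A)=\int_F\operatorname{dist}(y,A)^p\,d\sigma(y).$$

From now on, an *archive* is a finite nonempty subset of $F$. Then $\mathsf{GD}_p=0$, and minimizing $\Delta_p$ means minimizing $E$. Let $e_F(m)$ be the least value of $E$ for archives of size $m$. An archive attaining it is *optimal*. These are the optimal L-IGD$_p$ archives of [13]. On connected concave bi-objective fronts they minimize $\Delta_p$ among all feasible sets of that size [13, Theorem 2]. The *relative error* of an archive of size $m$ is

$$\operatorname{err}(A)=\big(E(A)/e_F(m)\big)^{1/p}-1 .$$

**Definition 2** An archive $B$ is an *$s$-exchange* of $A$ if $|B|=|A|$ and $|B\setminus A|\le s$. We call $A$ *$s$-stable* if no $s$-exchange lowers $E$. We call it an *$s$-trap* if $E$ stays constant along every sequence of $s$-exchanges that starts at $A$ and never increases $E$.

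Given $A$ and a candidate $x\in F$, the *$\Delta_p$-update* returns a subset of $A\cup\{x\}$ of size $|A|$ with least $\Delta_p$. Ties are broken arbitrarily.

**Definition 3** A bi-objective front is *piecewise smooth* if it is a finite union of compact regular $C^2$ arcs that meet only in end points. A *corner* is a meeting point at which the tangent jumps. A *smooth arc* is a connected piecewise smooth front without corners.

For a front such as that of ZDT3 we pass to the closure. Along a bi-objective front one objective increases and the other decreases. Hence

$$|y-y'|<|y-y''|\quad\text{for distinct points }y,y',y''\text{ in this order on }F. \tag{1}$$

For the same reason, a chord is at least $1/\sqrt2$ times as long as its arc, and the tangent turns by at most $\pi/2$ at a corner.

For arbitrary $k$, a front is a *$C^3$ manifold with corners* if it is locally the image of a relatively open subset of $[0,\infty)^d$ under a $C^3$ embedding.

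We use two published results. The first is Zador's formula, in its version for manifolds [8]. For both classes of fronts,

$$e_F(m)\sim Q\,|F|^{1+p/d}\,m^{-p/d}\qquad(m\to\infty), \tag{2}$$

where $Q>0$ depends only on $p$ and $d$. The use of chords instead of geodesics, finitely many corners, and the restriction of the points to $F$ do not affect this leading term. For $d=2$, the constant $Q$ is the $p$-th moment of a regular hexagon of unit area about its centre.

The second result is Gruber's stability theorem [7]: planar point sets that attain (2) asymptotically are, apart from $o(m)$ points, asymptotically regular hexagonal patterns. We need it only in Theorem 6, in the following form. A doubly periodic planar set of unit density has mean $p$-th power distance at least $Q$, with equality only for a translate of a regular triangular lattice.

The letters $c,C$ denote positive constants that do not depend on the archive size.

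## 3 Stable archives for smooth bi-objective fronts

Throughout this section $F$ is a smooth arc and $m$ is large. We magnify $F$ to length $2m$, which does not change relative errors. Let $\gamma:[0,2m]\to F$ be the parametrization by arc length and $T=\gamma'$. Then $|T'|\le C/m$. We identify archive points with their parameters $a_1<\dots<a_m$.

### 3.1 Convexity of the indicator

A *chain* is a vector $z$ with $0=z_0\le z_1\le\dots\le z_{2m}=2m$. Its *links* $\ell_j=z_j-z_{j-1}$ have mean one. Put

$$H(z)=\sum_{i=1}^m\int_{z_{2i-2}}^{z_{2i}}|\gamma(x)-\gamma(z_{2i-1})|^p\,dx .$$

If $z_{2i-1}=a_i$ for all $i$, then $H(z)\ge E(A)$. By (1), equality holds if $z_{2i}$ is the switch point equidistant from $\gamma(a_i)$ and $\gamma(a_{i+1})$, for $0<i<m$. We call this *the chain of $A$*. There, the partial derivatives of $H$ with even index vanish.

For $K\ge2$, let $Z_K$ be the convex set of chains with all links in $[1/K,K]$. For any two chains, the Cauchy–Schwarz inequality gives

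$$\max_j|z_j'-z_j|\le\sqrt{2m}\,\|\ell'-\ell\|_2 . \tag{3}$$

**Lemma 1** *Fix $K\ge2$. The following holds for all large $m$.*

*(a) On chains with links at most $2K$, the derivative $\partial_jH$ is $C$-Lipschitz in $z_j$, and*

$$\partial_jH=\ell_j^{\,p}\big(1+O(m^{-2})\big)-\ell_{j+1}^{\,p}\big(1+O(m^{-2})\big),\qquad 0<j<2m. \tag{4}$$

*(b) For $z,z'\in Z_K$,*

$$c\|\ell'-\ell\|_2^2\le H(z')-H(z)-\nabla H(z)\cdot(z'-z)\le C\|\ell'-\ell\|_2^2 . \tag{5}$$

*Proof* Let $q(a,x)=|\gamma(a+x)-\gamma(a)|^2$. Up to reversal of the orientation, each link contributes to $H$ a term

$$\int_0^\tau q(a,x)^{p/2}\,dx=\frac{\tau^{p+1}}{p+1}+J(a,\tau),$$

where $\tau$ is its length and $a$ is its end with odd index. Let $\omega\le C$ be $m$ times the oscillation of $T'$ on the link. Since $|T|=1$,

$$q=x^2-\frac12\int_0^x\!\!\int_0^x|T(a+u)-T(a+v)|^2\,du\,dv .$$

Thus $q=x^2+O(x^4m^{-2})$, $q_x=2x+O(x^3m^{-2})$ and $q_a=O(\omega x^3m^{-2})$.

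The second derivative in $a$ has a cancellation. Write $D=\gamma(a+x)-\gamma(a)$ and $\kappa=T'(a)$. Away from the jumps of $T'$,

$$\tfrac12q_{aa}=|T(a+x)-T(a)|^2+D\cdot T'(a+x)-D\cdot T'(a).$$

The first term is $|\kappa|^2x^2+O(\omega x^2m^{-2})$. Because $T\cdot T'=0$,

$$D\cdot T'(a)=\int_0^x\big(T(a+u)-T(a)\big)\cdot\kappa\,du=\tfrac12|\kappa|^2x^2+O(\omega x^2m^{-2}).$$

In the same way, $D\cdot T'(a+x)=-\frac12|\kappa|^2x^2+O(\omega x^2m^{-2})$. Hence $q_{aa}=O(\omega x^2m^{-2})$. Differentiating the integral now gives

$$J_a,J_\tau=O(\tau^{p+2}m^{-2}),\qquad J_{a\tau},J_{\tau\tau}=O(m^{-2}),\qquad J_{aa}=O(\omega m^{-2}).$$

This proves (a).

For (b), put $\delta=\ell'-\ell$ and $V=\max_j|z_j'-z_j|$. Along the segment from $z$ to $z'$, the function $H$ has a Lipschitz derivative. At all but finitely many points of the segment, its second derivative is

$$\sum_jp\,\ell_j^{\,p-1}\delta_j^2+O\Big(m^{-2}\sum_j\big(\delta_j^2+|\delta_j|V+\omega_jV^2\big)\Big),$$

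with $\ell_j$ and $\omega_j$ taken at the current chain. By (3), the error term is $O\big(m^{-1}+m^{-1}\sum_j\omega_j\big)\|\delta\|_2^2$. Only a bounded number of links contain a jump of $T'$, and $\omega_j\to0$ uniformly on the others. The error is therefore $o(1)\|\delta\|_2^2$, and (5) follows. □

**Lemma 2** *There is $K=K(p)\ge2$ with the following property. If the chain of $A$ has a link $\ell_j>K$, then this link contains an interval of length $\ell_j/8$, each point of which yields a $1$-exchange that lowers $E$ by at least $c\,\ell_j^{\,p+1}\ge1$.*

*Proof* The even end of the link has distance at least $\ell_j/\sqrt2$ from $A$. On the eighth of the link next to this end, the distance from $A$ is therefore at least $\ell_j/2$. Inserting any point of that interval lowers $E$ by at least $(2^{-p}-8^{-p})\ell_j^{\,p+1}/8$.

For $m\ge10$, some $i$ with $1<i<m$ satisfies $a_{i+1}-a_{i-1}\le4m/(m-2)\le5$. Deleting $a_i$ afterwards costs at most $5^{p+1}$. It remains to choose $K$ large. □

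We keep this $K$ for the rest of the section.

### 3.2 Uniqueness of the stable archive

**Theorem 1** *Let $F$ be a smooth arc and $p\ge1$. For all $m\ge m_0(F,p)$ there is exactly one $1$-stable archive $A^*$ of size $m$. It is optimal. Consecutive points of $A^*$ are separated by arcs of length $(1+O(1/m))\,|F|/m$.*

*Proof* An optimal archive exists by compactness, and it is $1$-stable.

Let $A$ be any $1$-stable archive and $z$ its chain. By Lemma 2, all links are at most $K$. Stability and the inequality $H\ge E$ show that $z$ minimizes $H$ in each coordinate separately. The links $\ell_2,\dots,\ell_{2m-1}$ are positive. If $\ell_1=0$, then $\partial_1H<0$ by (4), which contradicts minimality. Likewise $\ell_{2m}>0$. Hence $\nabla H(z)=0$.

Now (4) gives $|\ell_j^{\,p}-\ell_{j+1}^{\,p}|\le Cm^{-2}$. Since the links have mean one, $\ell_j=1+O(1/m)$ for all $j$. In particular $z\in Z_K$. By (5), $H$ has at most one critical point in $Z_K$. □

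### 3.3 Speed of convergence

Suppose that the candidates are independent and have a common density with respect to $\sigma/|F|$ that is bounded above and away from zero. Let $A_t$ be the archive after $t$ updates. Constants may now depend on the bounds for the density.

**Theorem 2** *Let $F$ be a smooth arc, $p\ge1$ and $m\ge m_0(F,p)$.*

*(a) For every initial archive of size $m$, $A_t\to A^*$ almost surely, and*

$$\mathbb E[\operatorname{err}(A_t)]\le C\,m^8/t^2\qquad\text{for all }t\ge m^4 .$$

*(b) For every $t\ge m^{9/2}$ there is an initial archive of size $m$ with $\mathbb E[\operatorname{err}(A_t)]\ge c\,m^8/t^2$.*

*Proof* Put $X=E(A)-E(A^*)$ and $\varepsilon=X/m$. Since $E(A^*)$ is of order $m$, we have $\operatorname{err}(A)\le C\varepsilon$, and $\operatorname{err}(A)\ge c\varepsilon$ if $\varepsilon\le1$. Let $z$ and $z^*$ be the chains of $A$ and $A^*$. Write $r_i=\partial_{2i-1}H(z)$ and $R=\sum_i|r_i|$.

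(a) Assume first that all links are at most $K$. By (4), the link next to $a_i$ in the direction of descent has length at least $c|r_i|$. By Lemma 1(a), it contains an interval of length $c|r_i|$ whose points, substituted for $a_i$, lower $E$ by at least $c\,r_i^2$. These intervals are disjoint. Hence

$$\mathbb E[\text{decrease of }X\mid A]\ge\frac cm\sum_i|r_i|^3\ge\frac{c\,R^3}{m^3}. \tag{6}$$

We claim that $\varepsilon\le CR^2$. If $z\in Z_K$, then (5) and (3) give

$$X\le R\sqrt{2m}\,\|\ell-\ell^*\|_2-c\|\ell-\ell^*\|_2^2\le CmR^2 .$$

Otherwise one link is below $1/2$ and another is at least $1$. Summing (4) between them gives $R\ge1/4$, while $\varepsilon\le C$. This proves the claim. By (6), $\varepsilon$ decreases in expectation by at least $c\,\varepsilon^{3/2}m^{-4}$.

Next assume that some link exceeds $K$, and let $S=\sum_{\ell_j>K}\ell_j^{\,p+1}\ge1$. By Lemma 2, $\varepsilon$ decreases in expectation by at least $cS/m^2$. Also $X\le S+Cm$. If $S\ge m$, the expected decrease is thus at least $c\varepsilon/m$. If $S<m$, it is at least $c/m^2$, while $\varepsilon\le C$.

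In all cases the expected decrease of $\varepsilon$ is at least $c\,\varphi(\varepsilon)$, where

$$\varphi(\varepsilon)=\frac{\varepsilon^{3/2}}{m\,(m^6+\varepsilon)^{1/2}} .$$

This function is convex, so $u_t=\mathbb E[\varepsilon_t]$ satisfies $u_{t+1}\le u_t-c\,\varphi(u_t)$. Initially $u_0\le Cm^p$. While $u_t\ge m^6$, we have $u_{t+1}\le(1-c/m)u_t$, so this phase lasts $O(m\log m)$ steps. Afterwards $u_t^{-1/2}$ grows by at least $cm^{-4}$ per step. This gives the bound in (a).

The sequence $\varepsilon_t$ is nonincreasing, so it tends to zero almost surely. Compactness and Theorem 1 then give $A_t\to A^*$.

(b) There is a constant $X_*\in(0,1)$ such that

$$X\le X_*\quad\Longrightarrow\quad|\ell_j-1|\le\tfrac1{10}\ \text{ for all }j. \tag{7}$$

Indeed, Lemma 2 bounds all links by $K$, so $E(A)=\sum_j\ell_j^{\,p+1}/(p+1)+O(1/m)$. The chain with equal links shows that $E(A^*)\le2m/(p+1)$. Since the links have mean one, $\sum_j(\ell_j-1)^2\le CX+C/m$, which gives (7).

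Suppose that $X\le X_*$ and that the update replaces $a_i$ by $x$. The new chain $z'$ also satisfies (7). Therefore $x$ takes the place of $a_i$ in the ordering, since otherwise the hole left by $a_i$ would be too long. By (5),

$$0\ge H(z')-H(z)\ge r_i(x-a_i)+c\|\ell'-\ell\|_2^2\ge r_i(x-a_i)+\tfrac c2(x-a_i)^2 .$$

So $|x-a_i|\le C|r_i|$, and the expected movement in one step is at most $(C/m)\sum_ir_i^2$.

Start with excess $X_0\le X_*$, and let $P_t$ be the total movement in $t$ steps. By (6), the expected sum of $|r_i|^3$ over all points and steps is at most $CmX_0$. Hölder's inequality yields

$$\mathbb E[P_t]\le\frac Cm\,(tm)^{1/3}(mX_0)^{2/3}=C\,t^{1/3}X_0^{2/3}. \tag{8}$$

Let $\alpha=\beta m^4/t$, with a small constant $\beta>0$. As the initial archive, take the odd entries of the chain $z_j^*+\alpha\min(j,2m-j)$. By (5) and $t\ge m^{9/2}$,

$$X_0\le C\alpha^2m\le C\beta^2\le X_* .$$

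Initially $\sum_i|a_i-a_i^*|\ge\alpha m^2/2$. By (8), $\mathbb E[P_t]\le C\beta^{1/3}\alpha m^2\le\alpha m^2/4$. At time $t$, the expectation of $\sum_i|a_i-a_i^*|$ is thus still at least $\alpha m^2/4$.

On the other hand, (3) and (5) bound this sum by $Cm^2\sqrt{\varepsilon_t}$. Hence $\mathbb E[\varepsilon_t]\ge c\alpha^2$. □

## 4 Traps for fronts with gaps or corners

### 4.1 Archives with unequal prices

Let $F=F_1\cup F_2$ be a splitting into two fronts of the same dimension, from one of the two classes of Sect. 2. Either they are disjoint, or $k=2$ and $F_1$ precedes $F_2$ and shares one point with it. Put $n_1(A)=|A\cap F_1|$ and $n_2(A)=|A\setminus F_1|$. For $\mu>0$ and $0<\eta\le1$, define

$$G(A)=E(A)+\mu\,n_1(A)+(1+\eta)\mu\,n_2(A).$$

Thus points on $F_2$ are charged a slightly higher price. By compactness and lower semicontinuity, $G$ has a minimizer among archives of all sizes.

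Let $h=\mu^{1/(p+d)}$ be small, and suppose that $G(A)\le\min G+\mu$. Inserting a point $y$ lowers $E$ by at least $c\operatorname{dist}(y,A)^{p+d}$. Hence $\operatorname{dist}(y,A)\le Ch$ on $F$. Points of $F$ at distances $0,3Ch,\dots,3sCh$ from $y$ therefore have distinct nearest archive points. One of these survives any $s$ deletions. So there is $\rho=\rho(F,p,s)$ with

$$\operatorname{dist}(y,A\cap B)\le\rho h\qquad\text{for all }y\in F\text{ and all }B\text{ with }|A\setminus B|\le s. \tag{9}$$

The same argument applies when there is only one price.

**Lemma 3** *Fix $s$ and $\eta$. Assume that the following holds for all small $\mu$:*

$(*)$ *If $A$ minimizes $G$ and $B$ is an $s$-exchange of $A$ with $E(B)\le E(A)$, then $n_1(B)=n_1(A)$.*

*Then the minimizers of $G$ are $s$-traps for small $\mu$. As $\mu\to0$, their sizes tend to infinity, their relative errors tend to a positive limit, and*

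$$\frac{n_1/|F_1|}{n_2/|F_2|}\longrightarrow(1+\eta)^{d/(p+d)}>1. \tag{10}$$

*Proof* For $A$ and $B$ as in $(*)$ we have $G(B)\le G(A)$. So $B$ is again a minimizer, and $E(B)=E(A)$. By induction, $A$ is an $s$-trap.

Let $\mu_1=\mu$ and $\mu_2=(1+\eta)\mu$. By (9), and by (1) if the parts share a point, a minimizer satisfies

$$\sum_{i=1}^2\big(e_{F_i}(n_i+1)+\mu_in_i\big)\le G(A)\le\sum_{i=1}^2\min_n\big(e_{F_i}(n)+\mu_in\big).$$

The function $n\mapsto Q|F_i|^{1+p/d}n^{-p/d}+\mu_in$ has a unique minimizer on $(0,\infty)$. With (2) we obtain

$$n_i\sim\Big(\frac{pQ}{d\mu_i}\Big)^{d/(p+d)}|F_i|,\qquad E(A)\sim Q\sum_i|F_i|\Big(\frac{n_i}{|F_i|}\Big)^{-p/d}.$$

This gives (10). Since $x^{-p/d}$ is strictly convex, comparison with (2) for $F$ shows that $E(A)/e_F(n_1+n_2)$ tends to a limit above one. □

### 4.2 Traps for bi-objective fronts

**Theorem 3** *Let $F$ be a piecewise smooth bi-objective front that is disconnected or has a corner, and let $p\ge1$ and $s\ge1$. Then there are $s$-traps whose sizes tend to infinity and whose relative errors tend to a positive limit. They are unevenly spread: (10) holds for some $\eta>0$, where $F_1$ is the first maximal smooth arc of $F$ and $F_2$ is the union of the others.*

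*Proof* By Lemma 3, it suffices to find $\eta$ such that $(*)$ holds for all small $\mu$. Suppose that there is none. Then there are counterexamples $A,B$ along a sequence with $\eta\to0$ and $\mu\to0$.

Magnify $F$ so that the price becomes $\mu=2p/(p+1)$. The magnification factors tend to infinity. Since $G(B)\le G(A)+s\eta\mu$, both archives minimize $G$ up to $o(1)$. We determine the local structure of all such near-minimizers. Corners and end points of components will be called *singular*.

*Step 1: local costs.* A straight piece of length $g$ between two archive points contributes $w(g)=2(g/2)^{p+1}/(p+1)$ to $E$. The function

$$U_0(g)=w(g)-g+\mu$$

is nonnegative and vanishes only at $g=2$. For an end piece of length $u$, put $U_e(u)=u^{p+1}/(p+1)-u$. Its only minimizer is $u=1$.

Now consider two straight legs of lengths $u,v\ge0$ that meet with turning angle $\phi\in(0,\pi/2]$, with archive points at their outer ends. Let $W_\phi(u,v)$ be their contribution to $E$, and put $U_\phi=W_\phi-u-v$. This function is continuous and tends to infinity with $u+v$. We claim that all its minimizers lie in $(0,2)^2$.

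Chords are no longer than arcs, so $W_\phi(u,v)\le w(u+v)$. Equality holds if $uv=0$. The inequality is strict if $0<u<v$, because part of the longer leg is then served across the corner. Taking $(u,v)=(1/2,3/2)$ shows that $\min U_\phi<\min_g(w(g)-g)$. So a minimizer has $u,v>0$, say $u\le v$.

Its switch point lies on the second leg, at some distance $b\ge0$ from the corner. Varying $v$ with $b$ fixed gives $(v-b)^p=1$. The switch point is thus at distance one from both archive points, so

$$u^2+b^2+2ub\cos\phi=1 .$$

Hence $u\le1$ and $v=1+b<2$. This proves the claim.

*Step 2: near-minimizers.* Assign each archive point to a maximal smooth arc, choosing the earlier arc at a corner. We show the following.

(i) The spacings between consecutive points on the same arc tend to $2$, uniformly.

(ii) The distance from an end of an arc to the nearest point assigned to that arc has all its limit points in $(0,2)$.

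By (9), all these lengths are bounded. Fix a large $N$. Around each singular point, take the window that extends on each available side to the first archive point at arc distance at least $3N$. Every spacing outside these windows lies in a window of length $N+O(1)$ that is bounded by archive points and contains no singular point. By (1) and (9), changing the points inside a window does not affect the distances outside it.

For fixed $N$, distances within a window agree up to a factor $1+o(1)$ with those on a segment or on two straight legs. Subtract the length of the window from its contribution to $G$. Up to a constant that does not depend on the points inside, the result is at least

$$\sum_jU_0(g_j)+U-o(1).$$

Here the $g_j$ are the spacings in the window, and $U$ is the term $U_e$ or $U_\phi$ of its singular point, if there is one.

We may refill the window with a minimizer of $U$ and with $O(N)$ spacings of length $2+O(1/N)$. The corresponding value is at most $\min U+C/N+o(1)$. Near-minimality gives

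$$\sum_jU_0(g_j)+(U-\min U)\le C/N+o(1).$$

Since $N$ is arbitrary, (i) and (ii) follow from Step 1.

*Step 3: counting.* The archives $A$ and $B$ have common points on every maximal smooth arc. Between consecutive common points, each archive has at most $s+1$ spacings. By (i), their numbers eventually agree.

Between an end of the arc and the nearest common point, we get $u+2n=u'+2n'+o(1)$. Here $n,n'\le s$ count the points of $A$ and $B$, and $u,u'$ are the distances in (ii). Thus $n=n'$ eventually. It follows that $n_1(A)=n_1(B)$, a contradiction. □

Theorems 1 and 3 together give the dichotomy.

**Corollary 1** *For a piecewise smooth bi-objective front $F$ and $p\ge1$, the following are equivalent.*

*(a) $F$ is a smooth arc.*

*(b) For all large $m$, every $1$-stable archive of size $m$ is optimal.*

*(c) For some fixed $s$, the largest relative error of an $s$-stable archive of size $m$ tends to zero as $m\to\infty$.*

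### 4.3 Traps for disconnected fronts of any dimension

The last proof used the optimal local pattern, which is unknown in high dimensions. The next lemma does without it. It shows that a bounded modification which changes the number of points always leaves a definite amount to be gained by a local dilation.

**Lemma 4** *Let $M\subset\mathbb R^k$ be a compact $C^3$ manifold with corners of dimension $d\ge1$, and let $s\ge1$. Put $G_\mu(A)=E(A)+\mu|A|$, with $E$ taken on $M$. There is $c_0>0$ such that the following holds for all small $\mu$. If $A$ minimizes $G_\mu$, if $|A\setminus B|,|B\setminus A|\le s$, and if $|B|\ne|A|$, then*

$$G_\mu(B)\ge G_\mu(A)+c_0\mu .$$

*Proof* Constants may depend on $M$, $p$ and $s$. Let $\Omega$ be the closed $\rho h$-neighbourhood in $M$ of the symmetric difference $A\triangle B$. By (9), we can choose measurable nearest-point maps $\pi_A,\pi_B$ that agree outside $\Omega$ and move no point by more than $\rho h$.

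*The dilation.* Fix a finite atlas of $M$ and a large constant $\Lambda$. Start with the balls of radius $r=2\rho h$ about the points of $A\triangle B$. Whenever two centres are closer than $\Lambda r$, drop one of them and multiply $r$ by $\Lambda+1$. This ends with at most $2s$ balls of radius $r=O(h)$, whose centres are at least $\Lambda r$ apart. Each $y\in\Omega$ lies in one ball together with $\pi_A(y)$ and $\pi_B(y)$.

For each ball take a chart $x$. Choose a smooth cutoff $\psi$ that equals one on the ball, has support of diameter $O(r)$, and satisfies $|\nabla\psi|\le C/r$. For large $\Lambda$ the supports are disjoint. Let $x^0$ be the coordinate vector of the centre, with its $j$-th entry replaced by zero whenever the support meets the face $x_j=0$. Define

$$\Phi_\tau(x)=x+\tau\,\psi(x)(x-x^0)$$

on each support, and let $\Phi_\tau$ be the identity elsewhere. The field $\psi\,(x-x^0)$ has size $O(h)$, has bounded derivative, and is tangent to the faces. So $\Phi_\tau$ is a diffeomorphism of $M$ for $|\tau|\le\tau_0$, with $\tau_0$ independent of $h$.

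*The identity.* Let $\operatorname{Jac}$ denote the Jacobian on $M$. A change of variables gives

$$E(\Phi_\tau B)\le\widehat E_B(\tau):=\int_M|\Phi_\tau(y)-\Phi_\tau(\pi_B(y))|^p\operatorname{Jac}\Phi_\tau(y)\,d\sigma(y),$$

with equality at $\tau=0$. Write the integrand as $|y-\pi_B(y)|^pf_y(\tau)$. Then $f_y\equiv1$ outside a set of measure $O(h^d)$. Since the charts are $C^3$, we have $|f_y''|\le C$. Hence $|\widehat E_B''|\le Ch^{p+d}=C\mu$.

On each ball, $\Phi_\tau$ is a dilation in the chart. There it stretches chords at rate $1+O(h)$ and volumes at rate $d+O(h)$. Consequently

$$f_y'(0)=p+d+O(h)\qquad(y\in\Omega).$$

The same statements hold for $A$, and the two integrands agree outside $\Omega$. Minimality of $A$ gives $\widehat E_A'(0)=0$. By subtraction,

$$\widehat E_B'(0)=(p+d)\big(E(B)-E(A)\big)+O(h\mu). \tag{11}$$

*Conclusion.* Put $Y=(G_\mu(B)-G_\mu(A))/\mu\ge0$ and $j=|B|-|A|\ne0$. Then $E(B)-E(A)=\mu(Y-j)$. Since $G_\mu(\Phi_\tau B)\ge G_\mu(A)$, identity (11) gives

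$$0\le Y+\tau\big[(p+d)(Y-j)+O(h)\big]+C\tau^2\qquad(|\tau|\le\tau_0).$$

If $Y\le1/2$, the bracket has absolute value at least $1/2$ for small $h$. A small fixed $\tau$ of the opposite sign then yields $Y\ge c_0$. □

**Theorem 4** *Let $k\ge2$, $p\ge1$ and $s\ge1$. Let the front $F$ be a compact $C^3$ manifold with corners, of dimension $d\ge1$, that is the union of two disjoint nonempty compact sets $F_1,F_2$. Then there are $s$-traps whose sizes tend to infinity, whose relative errors tend to a positive limit, and which satisfy (10) for some $\eta>0$.*

*Proof* Take $c_0$ from Lemma 4 for $M=F_1$, and choose $\eta\le1$ with $0<s\eta<c_0$. Let $A,B$ be as in $(*)$. By (9), for small $\mu$ both archives serve each $F_i$ only by points of $F_i$. Thus $G$ splits into two terms for both archives, and $A\cap F_i$ minimizes the $i$-th term.

If $n_1(B)\ne n_1(A)$, Lemma 4 gives $G(B)\ge G(A)+c_0\mu$. But $E(B)\le E(A)$ gives $G(B)\le G(A)+s\eta\mu$. So $(*)$ holds, and Lemma 3 applies. □

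## 5 Stable archives for connected two-dimensional fronts

### 5.1 A linear front with three objectives

**Theorem 5** *Let $p=2$, and let $F$ be a square in the plane $y_1+y_2+y_3=1$. Divide it into $n^2$ equal squares, and let $A_n$ be the set of their centres. Then every $1$-exchange other than $A_n$ itself strictly increases $\Delta_2$, and*

$$\operatorname{err}(A_n)\longrightarrow\big(3\sqrt3/5\big)^{1/2}-1\approx0.0194 .$$

*Proof* A unit square has second moment $1/6$, and $Q=5/(18\sqrt3)$. The limit therefore follows from (2).

Choose coordinates in which $A_n\subset\mathbb Z^2$ and the deleted point is $0$. Its cell is $S=[-\frac12,\frac12]^2$. Let $x\notin\mathbb Z^2$ be the new point and $Z'=\mathbb Z^2\setminus\{0\}$.

Adding the lattice points outside $F$ leaves the old distances on $F$ unchanged and can only shorten the new ones. Outside $F$, the exchange can only shorten distances. The change of $E$ is thus at least the change for the full lattice in the plane. There the deletion costs $\int_S(1-2\|y\|_\infty)\,dy=1/3$. We must show that

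$$\Gamma(x):=\int_{\mathbb R^2}\big(\operatorname{dist}(y,Z')^2-|y-x|^2\big)_+\,dy<\tfrac13 .$$

Let $\Gamma_0$ be the same integral with $\mathbb Z^2$ in place of $Z'$. It is invariant under the symmetries of the lattice. The difference $\Gamma-\Gamma_0$ is an integral over $S$ whose integrand is nonincreasing in $|y-x|$. If a side line of $S$ separates $x$ from $S$, reflecting $x$ in that line therefore does not decrease $\Gamma$. By repeated reflection and symmetry, we may assume that $0\ne x\in[0,\frac12]^2$.

Put $b=|x|^2$, $u=x_1+x_2$ and $v=x_1-x_2$. Using only the four neighbours of $0$, we get

$$\operatorname{dist}(y,Z')^2-|y-x|^2\le f(y):=1-b+2x\cdot y-2\|y\|_\infty .$$

If $b\le3/8$, the integral of $f_+$ is the volume of a pyramid. Since $u^2+v^2=2b$ and $b^2-3b+1>0$,

$$\Gamma(x)\le\frac{(1-b)^3}{3(1-u^2)(1-v^2)}\le\frac{(1-b)^3}{3(1-2b)}<\frac13 .$$

Now let $b>3/8$. Then $x_1,x_2>8^{-1/2}$, $u>3/4$ and $|v|<b$. The diagonals cut $S$ into four triangles of area $1/4$, on each of which $f$ is affine. We have

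$$f(0)=1-b<\tfrac58,\qquad f(\tfrac12,\tfrac12)=u-b\le\tfrac12,\qquad f(-\tfrac12,-\tfrac12)=-u-b,$$

and $f<0$ at the other two corners of $S$. By convexity of the positive part, the two triangles at $(\frac12,\frac12)$ together contribute at most $(\frac58+\frac12)/6=\frac3{16}$.

On each of the other two triangles, $f$ lies below the affine function with vertex values $1-b$, $0$ and $-u-b$. This function is positive on a fraction $(1-b)/(1+u)<5/14$ of the triangle. Together these triangles contribute at most $2\cdot\frac14\cdot\frac5{14}\cdot\frac5{24}=\frac{25}{672}$.

Outside $S$ we have $\operatorname{dist}(y,Z')=\operatorname{dist}(y,\mathbb Z^2)$, which we bound by the distance to the corners of $[0,1]^2$. Put $\xi=x-(\frac12,\frac12)$, so that $|\xi_i|<0.147$. The resulting pyramid has volume

$$\frac{2(\frac12-|\xi|^2)^3}{3(1-4\xi_1^2)(1-4\xi_2^2)}<\frac1{10}.$$

Altogether $\Gamma(x)<\frac3{16}+\frac{25}{672}+\frac1{10}<\frac13$. □

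### 5.2 A front without boundary

The points of the hyperplane $y_1+\dots+y_5=0$ are mutually nondominated. So an isometric copy of the torus $S^1\times S^1\subset\mathbb R^4$ in this hyperplane is a Pareto front.

**Theorem 6** *On this front, for every $p\ge1$ and $s\ge1$, there are $s$-stable archives whose sizes tend to infinity and whose relative errors stay bounded away from zero.*

*Proof* Fix a large constant $L$, depending on $p$ and $s$. Let $h=2\pi/(LN)$ and $\mu=h^{p+2}$. The translations of the two angles by multiples of $2\pi/N$ form a group of $N^2$ isometries. Let $A$ minimize $G_\mu$ among the archives invariant under this group.

Inserting a whole orbit instead of one point shows, as in Sect. 4.1, that $\operatorname{dist}(y,A)\le Ch$ with $C$ independent of $L$. So (9) holds with $\rho$ independent of $L$.

Let $B$ be an $s$-exchange of $A$. Join two points of $A\triangle B$ if their distance is at most $2\rho h$. The resulting clusters have diameter at most $4s\rho h$. By (9), at most one cluster affects the distance from any given $y$. Hence $G_\mu(B)-G_\mu(A)$ is the sum of the changes caused by the clusters separately.

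For large $L$, the $N^2$ translates of a cluster are more than $2\rho h$ apart. Carrying out all of them at once gives an invariant archive. A ball of radius $\rho h$ meets at most one translate, so the changes again add up. By minimality, the change caused by each cluster is nonnegative. Since $|B|=|A|$, we get $E(B)\ge E(A)$. Thus $A$ is $s$-stable.

In units of $h$, the archive is a planar set with period lattice $L\mathbb Z^2$. Comparison with a single orbit bounds the number of points per period, uniformly in $N$. As $N\to\infty$, chordal distances tend to planar ones. Every subsequence has a further subsequence along which the number of points per period is constant and the points converge.

If the relative errors tended to zero along it, then by (2) and Gruber's theorem no points could merge, and the limit would be a translate of a regular triangular lattice. Such a lattice contains no two nonzero orthogonal vectors of equal length, because $\sqrt3$ is irrational. This contradicts periodicity under $L\mathbb Z^2$. □

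## 6 Conclusions and outlook

With Pareto optimal candidates and the exact front as the reference set, the shape of a piecewise smooth bi-objective front decides whether the $\Delta_p$-update is reliable for large archives. On a smooth arc, cyclic search does reach the optimal archive, although slowly. One gap or corner creates uneven archives from which no exchange rule of fixed size can escape. Gaps have this effect on $C^3$ fronts of every dimension. A strategy that is to succeed from every start on such fronts must therefore accept worsening steps or let the exchange size grow with the archive.

Several questions remain open. Our runtime lower bound does not cover $m^4\le t<m^{9/2}$. The traps are worst-case starting points, and we have not estimated the chance of reaching one from a random archive. We do not know whether every connected front of dimension at least two has asymptotically suboptimal $s$-stable archives for every $s$. The triangle and the spherical octant are the natural test cases. Finally, it would be useful to extend the analysis to finite reference sets and to candidates off the front.

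## References

1. Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., Pandit, V.: Local search heuristics for $k$-median and facility location problems. SIAM J. Comput. **33**(3), 544–562 (2004)
2. Beume, N., Naujoks, B., Preuss, M., Rudolph, G., Wagner, T.: Effects of 1-greedy S-metric-selection on innumerably large Pareto fronts. In: Evolutionary Multi-Criterion Optimization (EMO 2009), pp. 21–35. Springer (2009)
3. Bringmann, K., Friedrich, T.: Convergence of hypervolume-based archiving algorithms. IEEE Trans. Evol. Comput. **18**(5), 643–657 (2014)
4. Cohen-Addad, V., Klein, P.N., Mathieu, C.: Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. SIAM J. Comput. **48**(2), 644–667 (2019)
5. Du, Q., Emelianenko, M., Ju, L.: Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations. SIAM J. Numer. Anal. **44**(1), 102–119 (2006)
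6. Friggstad, Z., Rezapour, M., Salavatipour, M.R.: Local search yields a PTAS for $k$-means in doubling metrics. SIAM J. Comput. **48**(2), 452–480 (2019)
7. Gruber, P.M.: Optimal configurations of finite sets in Riemannian 2-manifolds. Geom. Dedicata **84**, 271–320 (2001)
8. Gruber, P.M.: Optimum quantization and its applications. Adv. Math. **186**, 456–497 (2004)
9. Kanungo, T., Mount, D.M., Netanyahu, N.S., Piatko, C.D., Silverman, R., Wu, A.Y.: A local search approximation algorithm for $k$-means clustering. Comput. Geom. **28**, 89–112 (2004)
10. Kieffer, J.C.: Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. IEEE Trans. Inf. Theory **29**(1), 42–47 (1983)
11. Kohn, R.V., Otto, F.: Upper bounds on coarsening rates. Commun. Math. Phys. **229**, 375–395 (2002)
12. Li, M., López-Ibáñez, M., Yao, X.: Multi-objective archiving. arXiv:2303.09685 (2023)
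13. Rudolph, G., Schütze, O., Grimme, C., Domínguez-Medina, C., Trautmann, H.: Optimal averaged Hausdorff archives for bi-objective problems: theoretical and numerical results. Comput. Optim. Appl. **64**, 589–618 (2016)
14. Schütze, O., Esquivel, X., Lara, A., Coello Coello, C.A.: Using the averaged Hausdorff distance as a performance measure in evolutionary multiobjective optimization. IEEE Trans. Evol. Comput. **16**(4), 504–522 (2012)
15. Tanabe, R., Ishibuchi, H.: An analysis of quality indicators using approximated optimal distributions in a three-dimensional objective space. arXiv:2009.12788 (2020)
16. Zitzler, E., Thiele, L., Bader, J.: On set-based multiobjective optimization. IEEE Trans. Evol. Comput. **14**(1), 58–79 (2010)
17. Derrick, G.H.: Comments on nonlinear wave equations as models for elementary particles. J. Math. Phys. **5**, 1252–1254 (1964)
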